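# The Price of Leveraging Side Observations in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Side observations improve the regret bound of UCB1. We ask whether a policy can obtain this improvement without doing worse than UCB1 on some instance. The policies UCB-N and UCB-MaxN of Caron, Kveton, Lelarge and Bhagat do not: with $K$ arms, their regret can be $K/4$ times that of UCB1. We show that losses of this kind are unavoidable and determine their size on every graph, up to constants. Suppose a policy guarantees regret $\sqrt{kn\ln n}$ with probability $1-1/n$. For long horizons $n$, the least possible excess of its expected regret over $\rho$ times that of UCB1 is of order $\alpha(\Theta(\rho k))\sqrt{n\ln n/k}$. Here $\alpha(m)$ is the largest size of an independent set with at least $m$ common non-neighbors. In particular, if a single arm is adjacent to at most half of the others, a worst-case speedup by a factor $s$ forces a slowdown of order $s^2$ on some instance. An efficient policy attains the tradeoff.

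## 1 INTRODUCTION

In a stochastic bandit *with side observations*, the $K$ arms are the vertices of a graph, and pulling an arm also reveals the rewards of its neighbors. Caron et al. [3] proposed two policies for this problem, UCB-N and UCB-MaxN. Their bound for UCB-N never exceeds the classical bound for UCB1 [1], which ignores side observations. They infer that using side observations is a systematic improvement on UCB1, and their experiments report the ratio of the two regrets as a speedup.

Comparing two upper bounds does not compare the two regrets, however. We study how far the improvement can be made to hold for the regrets themselves.

Call a policy *$k$-fast* if, on every instance, its regret after $n$ steps is at most $\sqrt{kn\ln n}$ with probability at least $1-1/n$. The number $k$ is an effective number of arms. It is of order $K$ for UCB1, and of the order of the independence number $\alpha$ for UCB-N. For a tolerance $\rho\ge1$, define

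$$\mathrm{Exc}(k,\rho):=\inf_{\pi\ k\text{-fast}}\ \sup_{\text{instances}}\Big(\mathbb E[R_\pi(n)]-\rho\,\mathbb E[R_{\mathsf{UCB1}}(n)]\Big).$$

Let $\alpha(m)$ be the largest size of an independent set with at least $m$ common non-neighbors. Our main result is that, for every graph, every $\rho\ge1+\eta$, every $k\ge C\alpha$ and every horizon above a polynomial in $K$,

$$\frac1C\,\alpha(C\rho k)\sqrt{\frac{n\ln n}{k}}\ \le\ \mathrm{Exc}(k,\rho)\ \le\ C\,\alpha(\rho k/C)\sqrt{\frac{n\ln n}{k}},\tag{1}$$

where $C$ depends only on $\eta>0$.

We first prove the lower bound, which also applies to guarantees in expectation (Section 3.1). We then show that UCB-N and UCB-MaxN can be $K/4$ times worse than UCB1, and that every policy satisfying the clique bound of [3] can be $\Omega(K/\ln K)$ times worse (Section 3.3). Next we give a policy, UCB-SafeN, that attains the upper bound for all $\rho\ge1+\eta$ at once (Section 4). It follows that the best effective number of arms for a policy that is never more than $\rho$ times worse than UCB1 is

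$$\Theta\Big(\alpha+\frac{K-1-\text{minimum degree}}{\rho}\Big).$$

Finally, examples show that neither clique coverings nor the independence number determine the tradeoff (Section 5).

## 2 RELATED WORK

Mannor and Shamir [13] introduced side observations for adversarial rewards, and Caron et al. [3] treated stochastic rewards. Lykouris et al. [11] replaced the cliques in the analysis of UCB-N by independent sets, and Mehta [15] sharpened their bound. Other policies achieve bounds in terms of dominating sets [2], work without knowing the graph [4], or are asymptotically optimal [16]. Marinov et al. [14] showed that the finite-time term in such bounds can dominate the logarithmic one, and that it can be traded between instances.

These works measure a policy against a complexity term of the instance. The same is true of the sub-UCB property of Lattimore [9], which refers to the regret *bound* of UCB. We know of no earlier tradeoff on feedback graphs against the actual regret of UCB1, which can be far below its bound.

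Several related phenomena are known. Madhushani and Leonard [12] reported that sharing information about the best arm can degrade multi-agent versions of UCB. Lattimore [8] determined the price of favoring one arm, and conservative bandits [17] protect a fixed default arm. Zhu and Nowak [18] showed that no policy adapts optimally to an unknown number of best arms. Our hard instances also have many best arms, and they lie in the early regime, described in [6], in which arms receive comparable numbers of pulls. The change of measure we use is standard [10].

UCB-SafeN borrows phased elimination from [5] and exploration of maximal independent sets from [11]. The new elements are a degree test that limits this exploration and an exchange argument that compares the policy with UCB along each sample path. The fixed-point description of UCB in Section 3.2 appears in Han et al. [7]. We prove the uniform version that we need.

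## 3 SIDE OBSERVATIONS

We use the model of [3]. The graph $G=(V,E)$ is undirected, with $K\ge2$ vertices. The set $N(i)$ consists of $i$ and its neighbors, and $N(I):=\bigcup_{i\in I}N(i)$. An *instance* gives each arm a distribution on $[0,1]$ with mean $\mu_i$. Rewards are independent across arms and rounds. Pulling $i$ reveals the current rewards of all arms in $N(i)$. Policies may be randomized and may know $G$ and $n$.

We write $R(n):=\sum_i\Delta_iT_i(n)$, which has the same expectation as the regret in [3]. Throughout, $n\ge16$ and $L:=\ln n$.

| | |
|---|---|
| $\mu^*,\ \Delta_i$ | best mean, and gap $\mu^*-\mu_i$ |
| $T_i(n),\ O_i(n)$ | numbers of pulls and of observations of arm $i$ |
| $\alpha$ | independence number of $G$ |
| $\alpha(m)$ | largest size of an independent set $I$ with $\lvert V\setminus N(I)\rvert\ge m$ (0 if none) |
| $D$ | largest number of non-neighbors, $K-\min_i\lvert N(i)\rvert$ |

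Table 1: Notation

The function $\alpha(m)$ is nonincreasing, and it is positive exactly when $m\le D$.

In round $t$, UCB1 pulls an arm maximizing the index $\overline X_{i,s}+\sqrt{2\ln t/s}$, where $s=T_i(t-1)$ and $\overline X_{i,s}$ is the mean of those $s$ samples. The index is infinite when $s=0$. UCB-N uses all $s=O_i(t-1)$ observations instead. UCB-MaxN selects $i$ as UCB-N does, then pulls the empirically best arm of $N(i)$.

We will often use the following case of Hoeffding's inequality:

$$\mathbb P\Big(|\overline X_{i,s}-\mu_i|>\tfrac78\sqrt{2\ln t/s}\Big)\le2t^{-3}.\tag{2}$$

### 3.1 LOWER BOUND

Call a policy *$(k,\delta)$-fast* if $\mathbb P\big(R(n)>\sqrt{kn\ln(1/\delta)}\big)\le\delta$ on every instance. Thus $k$-fast means $(k,1/n)$-fast.

**Theorem 1.** *Let $n\ge K^4L^2$, $k\ge1$, $\rho\ge1$ and $1/n\le\delta\le1/16$. For every $(k,\delta)$-fast policy there is a Bernoulli instance on which*

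$$\mathbb E[R(n)]\ \ge\ \rho\,\mathbb E[R_{\mathsf{UCB1}}(n)]+\frac{\alpha(2\cdot10^5\rho k)}{100}\sqrt{\frac{n\ln(1/\delta)}{k}}.$$

*Moreover, a $k$-fast policy exists only if $k\ge(\alpha-1)/108$.*

The proof uses the following instances. Let $I$ be an independent set of size $a\ge1$ such that $Q:=V\setminus N(I)$ is nonempty, and let $0<\Delta\le1/(4a)$. The Bernoulli instance $\nu$ has means

$$\tfrac12\ \text{ on }Q,\qquad\tfrac12-\Delta\ \text{ on }I,\qquad0\ \text{ on }N(I)\setminus I.$$

For $i\in I$, the instance $\nu^i$ is obtained by raising the mean of $i$ to $\frac12+\Delta$. On $\nu$, a fast policy must examine every arm of $I$ closely, whereas UCB1 spends most of its time on $Q$. Two lemmas make this precise.

**Lemma 1.** *If a policy satisfies $\mathbb P(R(n)\ge n\Delta/2)\le\delta\le1/16$ on $\nu$ and on every $\nu^i$, then*

$$\mathbb E_\nu[R(n)]\ge\frac{a\ln(1/\delta)}{18\Delta}.$$

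*Proof.* Fix $i\in I$ and let $A:=\{T_i(n)\le n/2\}$. The regret is at least $n\Delta/2$ on $A$ under $\nu^i$, and on $A^c$ under $\nu$. The Bretagnolle–Huber inequality [10, Theorem 14.2] gives

$$2\delta\ge\mathbb P_\nu(A^c)+\mathbb P_{\nu^i}(A)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_\nu,\mathbb P_{\nu^i})}.$$

So the divergence between the laws of the two histories is at least $\ln\frac1{4\delta}\ge\frac12\ln\frac1\delta$. By the chain rule, this divergence equals

$$\mathbb E_\nu[O_i(n)]\cdot2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\ \le\ 9\Delta^2\,\mathbb E_\nu[O_i(n)],$$

where we used $\Delta\le1/4$. Hence $\mathbb E_\nu[O_i(n)]\ge\ln(1/\delta)/(18\Delta^2)$.

Under $\nu$, every arm $j$ satisfies $\Delta_j\ge\Delta\,|N(j)\cap I|$. Equality holds on $I\cup Q$, and elsewhere $\Delta_j=\frac12\ge a\Delta$. Therefore $R(n)\ge\Delta\sum_{i\in I}O_i(n)$, and the lemma follows. □

**Lemma 2.** *On $\nu$, we have $\mathbb E[R_{\mathsf{UCB1}}(n)]\le225\,a\Delta n/|Q|+20KL$.*

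*Proof.* Call round $t$ *good* if $|\overline X_{j,s}-\mu_j|\le\frac78\sqrt{2\ln t/s}$ for all $j$ and $1\le s\le t$. By (2), the expected number of other rounds is at most $\sum_t2Kt^{-2}\le4K$. Since all gaps are at most $\frac12$, those rounds and the first pull of each arm together cost at most $3K$ in expectation.

Suppose that in a good round UCB1 pulls an arm $j$ with $s\ge1$ earlier pulls. Then every arm has already been pulled, and some arm of $Q$ has $s'\le n/|Q|$ earlier pulls. Comparing their indices gives

$$\mu_j+\tfrac{15}8\sqrt{2\ln t/s}\ \ge\ \tfrac12+\tfrac18\sqrt{2\ln t/s'}.$$

If $j\in I$, this implies $s\le225n/|Q|$. If $\mu_j=0$, it implies $s\le29L$. Multiplying by the gaps and summing proves the bound. □

*Proof of Theorem 1.* Put $\Lambda:=\ln(1/\delta)\in[1,L]$ and $\Delta:=3\sqrt{k\Lambda/n}$. Whenever $k\le K/100$, the condition on $n$ gives $K\Delta\le0.3/\sqrt{KL}\le1/4$. Also $n\Delta/2>\sqrt{kn\Lambda}$. So for any $I$ as above, Lemma 1 yields

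$$\mathbb E_\nu[R(n)]\ge\frac a{54}\sqrt{n\Lambda/k}.\tag{3}$$

Let $m:=2\cdot10^5\rho k$ and $a:=\alpha(m)$. If $a=0$, an instance with equal means proves the first claim. Otherwise choose $I$ of size $a$ with $|Q|\ge m$. Then $m\le K$, so (3) applies and $\rho\sqrt k\le K/(2\cdot10^5)$. By Lemma 2,

$$\rho\,\mathbb E_\nu[R_{\mathsf{UCB1}}(n)]\le\frac{675\,a}{2\cdot10^5}\sqrt{\frac{n\Lambda}k}+\frac{K^2L}{10^4\sqrt k}\le\frac a{250}\sqrt{\frac{n\Lambda}k}.$$

Subtracting this from (3) proves the first claim.

For the second claim, suppose that $k<(\alpha-1)/108$, and let $I$ be a maximum independent set with one vertex removed. That vertex lies in $Q$. With $\delta=1/n$, inequality (3) gives $\mathbb E_\nu[R(n)]>2\sqrt{knL}$. But a $k$-fast policy has expected regret at most $\sqrt{knL}+1$. □

**Remark.** By Markov's inequality, a policy with *expected* regret at most $\sqrt{kn}$ on all instances is $(100k,1/16)$-fast, so Theorem 1 covers it. The ties in $\nu$ are inessential. For fixed $n$, both expected regrets are continuous in the Bernoulli means, so the means can be made distinct at an arbitrarily small loss.

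### 3.2 UPPER CONFIDENCE BOUNDS

To match Theorem 1 we must compete with the actual regret of UCB1. We first remove the dependence of its index on the current round. Let $\overline Y_{i,s}$ be the mean reward of the first $s$ pulls of arm $i$, and put

$$U_i(s):=\overline Y_{i,s}+\sqrt{2L/s},\qquad U_i(0):=+\infty.$$

Let UCB-L be the policy that pulls the arm maximizing $U_i(T_i(t-1))$, breaking ties by smallest label.

**Lemma 3.** *For every $\theta>0$ there is $n_0(\theta)$ such that, for $n\ge\max(n_0,K^2)$ and every instance,*

$$\mathbb E[R_{\mathsf{UCB\text{-}L}}(n)]\le(1+\theta)\,\mathbb E[R_{\mathsf{UCB1}}(n)].$$

*Proof.* For $x>0$, define $\lambda(x)>0$, $u_i(x)$ and $F(x)$ by

$$u_i(x):=\frac{2L}{(\Delta_i+\lambda(x))^2},\qquad\sum_iu_i(x)=x,\qquad F(x):=\sum_i\Delta_iu_i(x).$$

For $x<x'$, the ratio $u_i(x')/u_i(x)$ is a decreasing function of $\Delta_i$. By Chebyshev's association inequality, $F(x)/x$ is therefore nonincreasing. Define also the level

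$$\ell(x):=\mu^*+\lambda(x)=\mu_i+\sqrt{2L/u_i(x)}.$$

We compare both regrets with $F(n)$. Fix $\gamma\in(0,1/5]$. Below, $o(1)$ denotes a term that tends to zero as $n\to\infty$, uniformly over instances and over $K\le\sqrt n$. We only use $x\ge n/2$. For such $x$ and large $n$ we have $\lambda(x)\le\sqrt{4KL/n}\le1$, so $u_i(x)\ge L/2$.

*Two estimates.* Let $M_i(x):=|\{s\ge0:U_i(s)\ge\ell(x)\}|$. For $s\ge(1+\gamma)^2u_i$, the event $U_i(s)\ge\ell(x)$ requires $\overline Y_{i,s}-\mu_i\ge\frac\gamma2\sqrt{2L/u_i}$. This has probability at most $e^{-s\gamma^2L/u_i}$. Summing over $s$ gives

$$M_i(x)\le(1+\gamma)^2u_i(x)+\xi_i(x),\qquad\mathbb E[\xi_i(x)]\le1+\frac{u_i(x)}{\gamma^2L}=o(1)\,u_i(x),\tag{4}$$

with $\xi_i(x)\ge0$.

Call arm $i$ *$c$-typical* if $\overline Y_{i,s}\ge\mu_i-c\sqrt{2L/s}$ for all $1\le s\le n$. Apply Hoeffding's maximal inequality to each block $2^j\le s<2^{j+1}$. It shows that an arm fails to be $\gamma$-typical with probability at most $(1+\log_2n)\,n^{-2\gamma^2}=o(1)$.

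*Lower bound for UCB1.* Take $x=(1-\gamma)n/(1+\gamma)^2$ and fix an arm $i$. By (4) and Markov's inequality, with probability $1-o(1)$ we have $\sum_jM_j(x)\le(1-\gamma/2)n$ and arm $i$ is $\gamma$-typical.

Suppose that, on this event, $T_i(n)\le(1-2\gamma)^2u_i(x)$. In every round $t\ge n^{(1-\gamma)^2}$, the UCB1 index of $i$ is then at least

$$\mu_i+(1-2\gamma)\sqrt{2L/T_i(t-1)}\ge\ell(x).$$

So the arm $j$ pulled in that round has UCB1 index at least $\ell(x)$, and hence $U_j(T_j(t-1))\ge\ell(x)$. This gives $n-n^{(1-\gamma)^2}\le\sum_jM_j(x)$, a contradiction for large $n$. Thus $\mathbb E[T_i(n)]\ge(1-o(1))(1-2\gamma)^2u_i(x)$. Since $F(x)\ge(x/n)F(n)$,

$$\mathbb E[R_{\mathsf{UCB1}}(n)]\ge(1-o(1))\frac{(1-2\gamma)^2(1-\gamma)}{(1+\gamma)^2}F(n).$$

*Upper bound for UCB-L.* Now take $x=(1+\gamma)n/(1-\gamma)^2$. Let $A$ be the event that the sum of $(1-\gamma)^2u_i(x)$ over the $\gamma$-typical arms is at least $n$. By Markov's inequality, $\mathbb P(A)=1-o(1)$. On $A$, before each round some $\gamma$-typical arm has fewer than $(1-\gamma)^2u_i(x)$ pulls, so its index is at least $\ell(x)$. Hence $T_j(n)\le M_j(x)$ for all $j$.

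Let $B$ be the event that all arms are $\frac78$-typical. By (2), $\mathbb P(B^c)\le2K/n^2$. On $B$, the same argument gives $T_j(n)\le M_j(64n)$. Splitting over $A$, $B\setminus A$ and $B^c$, and using (4),

$$\mathbb E[R_{\mathsf{UCB\text{-}L}}(n)]\le\big((1+\gamma)^2+o(1)\big)F(x)+o(1)F(64n)+\frac{2K}n\max_i\Delta_i.$$

Here $F(x)\le(x/n)F(n)$, $F(64n)\le64F(n)$ and $\max_i\Delta_i\le2F(n)/L$. So the right side is at most $\big((1+\gamma)^3/(1-\gamma)^2+o(1)\big)F(n)$. Choosing $\gamma$ small and then $n$ large proves the lemma. □

### 3.3 UCB-N POLICY

Let $G_0$ consist of a clique on $K-1$ vertices and one isolated vertex $v$. Two cliques cover it, so it is a favorable graph for the analysis of [3]. Suppose that the clique arms share one mean, which differs from that of $v$ by $\Delta$. Omitting the clique of optimal arms, Theorem 2 of [3] gives

$$\mathbb E[R(n)]\le\frac{8\ln n}\Delta+5K\Delta.\tag{5}$$

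**Proposition 1.** *On $G_0$:*

*(a) For $n\ge K$, there is an instance on which UCB-N and UCB-MaxN have regret at least $\sqrt{nL}/8$, and at least $K/4$ times the regret of UCB1.*

*(b) For $n=K^5$ and $K$ large, every policy satisfying (5) on all such instances has, on one of them, expected regret $\Omega(K/\ln K)$ times that of UCB1.*

*Proof.* (a) Give the clique the constant reward $1$ and $v$ the constant reward $1-\Delta$, where $\Delta=\frac12\sqrt{L/n}$. After its first pull of $v$, UCB1 pulls $v$ only when every other arm has strictly more pulls. So it pulls $v$ at most $n/K$ times.

For UCB-N and UCB-MaxN, the clique acts as a single arm. Suppose that $T_v(n)<n/4$. The last pull in the clique occurs at some $t>3n/4$, after at least $n/2$ earlier pulls in the clique. Comparing indices gives $\Delta\ge(\sqrt8-2)\sqrt{\ln t/n}$, which is false because $\ln t\ge L/2$. Hence $T_v(n)\ge n/4$.

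(b) Take $I=\{v\}$ and $\Delta=20\sqrt{L/n}$ in Section 3.1. For large $K$, the right side of (5) is at most $n\Delta/32$. By Markov's inequality, Lemma 1 applies with $\delta=1/16$, so the expected regret on $\nu$ is $\Omega(1/\Delta)$. By Lemma 2, that of UCB1 is $O(L/(K\Delta))$. □

To apply Theorem 1 to UCB-N on other graphs, we record a consequence of the layering argument of [11].

**Proposition 2.** *For $n\ge K$, UCB-N is $64\alpha$-fast.*

*Proof.* Put $t_0:=\lceil\sqrt n\rceil$. By Hoeffding's inequality, the following two properties hold except with probability $K/n^3+\sum_{t>t_0}t^{-3}\le1/n$. First, $\overline X_{j,s}\le\mu_j+\sqrt{2L/s}$ for all $j$ and $s\le n$. Second, a fixed optimal arm has index at least $\mu^*$ in all rounds after $t_0$. In those rounds, an arm pulled after $s\ge1$ observations has gap at most $2\sqrt{2L/s}$.

Assign each round to the lowest layer $l\ge0$ containing no earlier pull of the same arm or of a neighbor. Each layer has at most $\alpha$ rounds, and an arm pulled in layer $l$ has at least $l$ earlier observations. Hence

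$$R(n)\le t_0+\alpha+\sum_{j=1}^n2\sqrt{2L\alpha/j}\le8\sqrt{\alpha nL}.\qquad\square$$

**Remark.** By Theorem 1 there is an absolute constant $c>0$ with the following property. On every graph, for $n\ge K^4L^2$ and $1\le\rho\le cD/\alpha$, UCB-N is more than $\rho$ times worse than UCB1 on some instance.

## 4 UCB-SafeN POLICY

Our policy runs UCB-L on a shrinking set $S$ of arms. A *base pull* selects the arm of $S$ with the largest index $U_i$, breaking ties by smallest label. The index uses only the arm's own earlier base pulls. All other observations serve only to remove arms from $S$.

While $S$ is large, base pulls are spread nearly evenly over it, so arms with many neighbors in $S$ are observed often. *Extra pulls* are reserved for the remaining arms.

The parameters are $k\ge\alpha$ and $\theta\in(0,1/8]$. Put

$$h:=\frac{4k}\theta,\qquad H:=\frac{11000\,h}{\theta^2},\qquad\varepsilon_r:=2^{-r},\qquad b_r:=4^r\Big\lceil\frac{8L}{\theta^2}\Big\rceil.$$

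Let $\overline Z_{i,s}$ be the mean of the first $s$ observations of arm $i$, of any kind.

**Algorithm 1** UCB-SafeN (stopped after $n$ pulls)

> Set $S\leftarrow V$. For phases $r=1,2,\dots$:
>
> 1. If $|S|\le H$, make base pulls in all remaining rounds.
> 2. Make base pulls until each arm of $S$ has had at least $q_r:=b_rh/|S|$ base pulls in total.
> 3. Choose a maximal independent subset $I$ of $\{i\in S:|N(i)\cap S|<|S|/h\}$. Make $b_r$ extra pulls of each arm of $I$.
> 4. Remove from $S$ every $i$ with $\overline Z_{i,b_r}<\max_{j\in S}\overline Z_{j,b_r}-\varepsilon_r$.

Step 4 is well defined. An arm with $|N(i)\cap S|\ge|S|/h$ has at least $b_r$ observations after step 2, and every other arm of $S$ lies in $N(I)$. The set $I$ can be found greedily.

**Theorem 2.** *For every $\eta>0$ there are $\theta$, $C$ and $n_0$, depending only on $\eta$, such that the following holds for every graph, every $k\ge\alpha$, every $n\ge\max(n_0,K^2)$ and every instance.*

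*(a) With probability at least $1-1/n$, UCB-SafeN satisfies*

$$R(n)\le C\min\Big\{\sqrt{knL},\ K+\frac{kL}{\Delta_{\min}}\Big\},$$

*where $\Delta_{\min}$ is the smallest positive gap.*

*(b) For every $\rho\ge1+\eta$,*

$$\mathbb E[R(n)]\le\rho\,\mathbb E[R_{\mathsf{UCB1}}(n)]+C\,\alpha(\rho k)\sqrt{nL/k}.$$

We couple the policy with UCB-L. Draw independent rewards $Y_{i,s}$ in advance. Use $Y_{i,s}$ both for the $s$-th base pull of $i$ by UCB-SafeN and for the $s$-th pull of $i$ by UCB-L. All other observations are fresh draws. The successive observations of each arm are then also i.i.d., and we extend them by fresh draws when necessary.

Let $\mathcal E$ be the event that $\overline Y_{i,s}$ and $\overline Z_{i,s}$ are within $\frac78\sqrt{2L/s}$ of $\mu_i$ for all $i$ and $1\le s\le n$. By (2),

$$\mathbb P(\mathcal E^c)\le4K/n^2\le1/n.$$

On $\mathcal E$, each estimate in step 4 has error at most $\theta\varepsilon_r/2$. So optimal arms are never removed, and

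$$\begin{aligned}\Delta_i&>(1-\theta)\varepsilon_r&&\text{if $i$ is removed in phase $r$,}\\ \Delta_i&\le(1+\theta)\varepsilon_r&&\text{if $i$ survives phase $r$.}\end{aligned}\tag{6}$$

In particular, every arm pulled in phase $r$ has gap at most $3\varepsilon_r$. The next lemma is the exchange argument.

**Lemma 4.** *On $\mathcal E$, the regret $R_{\mathrm{base}}$ of the base pulls satisfies*

$$R_{\mathrm{base}}\le\frac{1+\theta}{1-\theta}\,R_{\mathsf{UCB\text{-}L}}(n).$$

*Proof.* List the $n$ arms pulled by UCB-L in order. Whenever UCB-SafeN makes a base pull, read forward in the list, skipping arms outside the current set $S$, until an arm of $S$ is found or the list ends.

We claim that an arm found in this way is the arm selected by that base pull. Since $S$ only shrinks, no earlier entry of an arm now in $S$ was skipped. By induction, every arm of $S$ has the same count, and hence the same index, in both runs at this point. The entry found maximizes the index over $V$, so it maximizes it over $S$, with the same rule for ties. This proves the claim.

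The base pulls therefore consist of entries of the list, possibly followed by *new* pulls made once the list has ended. If there are no new pulls, the lemma is immediate. Otherwise, since there are at most $n$ base pulls, the new pulls are no more numerous than the skipped entries. Every skipped arm was removed before the first new pull. By (6), the gap of any new pull is at most $(1+\theta)/(1-\theta)$ times the gap of any skipped arm. Charging the new pulls to distinct skipped entries proves the bound. □

*Proof of Theorem 2.* We work on $\mathcal E$ until the last step. Note that $b_0\le9L/\theta^2$.

*Part (a).* The first base pulls of the arms cost at most $K\le\sqrt n$ in total, and we leave them out of the counts below.

Consider step 2 of phase $r$. Since $|S|>H$, we have $q_r\le4^rL/1152$, that is, $3\varepsilon_r\le\frac1{16}\sqrt{2L/q_r}$. Throughout the step some arm of $S$ has fewer than $q_r$ base pulls, and its index is at least

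$$\mu^*-3\varepsilon_r+\tfrac18\sqrt{2L/q_r}\ \ge\ \mu^*+\tfrac1{16}\sqrt{2L/q_r}.$$

An arm with $s\ge1$ base pulls has index at most $\mu^*+\frac{15}8\sqrt{2L/s}$, so it can be selected only if $s\le900q_r$. Step 2 thus takes at most $900q_r|S|=900hb_r$ rounds. Step 3 takes at most $\alpha b_r\le hb_r$ rounds.

With $J:=901hb_0$, steps 2 and 3 of phase $r$ therefore cost at most $3J/\varepsilon_r$. The phases with $\varepsilon_r\ge\sqrt{J/n}$ cost at most $6\sqrt{Jn}$ together. In later phases each round costs at most $3\sqrt{J/n}$. The total is at most $9\sqrt{Jn}$. It is also at most $18J/\Delta_{\min}$, since phases with $3\varepsilon_r<\Delta_{\min}$ cost nothing.

In step 1, the set $S$ has at most $H$ arms and contains an optimal arm, whose index is at least $\mu^*$. An arm selected after $s\ge1$ base pulls thus has gap at most $3\sqrt{L/s}$. This step costs at most $6\sqrt{HnL}$ by the Cauchy–Schwarz inequality, and also at most $9HL/\Delta_{\min}$.

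Since $J$ and $HL$ are both $O(kL/\theta^3)$, part (a) follows.

*Part (b).* We divide the extra pulls according to the size of $S$ when they are made.

First consider phases with $|S|\le2\rho k$. Fix an arm $j$, and let $r$ be the last such phase in which it receives an extra pull. Over all these phases it receives at most $\frac43b_r$ extra pulls. Step 2 of phase $r$ was completed, so $j$ has at least $q_r\ge2b_r/(\theta\rho)$ base pulls. Its extra pulls in these phases thus number at most $\theta\rho$ times its base pulls. Summing over $j$, they cost at most $\theta\rho R_{\mathrm{base}}$.

Now consider a phase with $|S|>2\rho k$. By the degree test in step 3,

$$|N(I)\cap S|\le\alpha|S|/h\le|S|/2.$$

So $I$ has more than $\rho k$ common non-neighbors, and $|I|\le\alpha(\rho k)$. Step 3 of phase $r$ is reached only after $hb_r$ base pulls, which requires $2^r\le\sqrt{n/(hb_0)}$. Summing over such $r$, these extra pulls cost at most

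$$\sum_r3\varepsilon_rb_r\,\alpha(\rho k)\le6\,\alpha(\rho k)\sqrt{\frac{nb_0}h}\le9\,\alpha(\rho k)\sqrt{\frac{nL}{\theta k}}.$$

Finally, $\mathcal E^c$ contributes at most $(4K/n)\max_i\Delta_i$ to the expected regret. UCB1 pulls every arm, so for large $n_0$ this is at most $\theta\,\mathbb E[R_{\mathsf{UCB1}}(n)]$. Lemmas 3 and 4 now give

$$\mathbb E[R(n)]\le\Big((1+\theta\rho)\frac{(1+\theta)^2}{1-\theta}+\theta\Big)\mathbb E[R_{\mathsf{UCB1}}(n)]+9\,\alpha(\rho k)\sqrt{\frac{nL}{\theta k}}.$$

The first coefficient, divided by $\rho$, is at most $\big(\frac1{1+\eta}+\theta\big)\frac{(1+\theta)^2}{1-\theta}+\theta$. This is below $1$ when $\theta$ is small in terms of $\eta$. □

**Corollary 1.** *Fix $\eta>0$. There are $C$ and $n_0$ such that the following holds for every graph, every $\rho\ge1+\eta$ and every $n\ge\max(n_0,K^4L^2)$.*

*(a) The bounds (1) hold for all $k\ge C\alpha$.*

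*(b) Consider the values $k\ge1$ for which some $k$-fast policy satisfies $\mathbb E[R(n)]\le\rho\,\mathbb E[R_{\mathsf{UCB1}}(n)]$ on all instances. Their infimum is within a factor $C$ of $\alpha+D/\rho$.*

*Proof.* Let $C_0$ be the constant of Theorem 2. For (a), use Theorem 1 with $\delta=1/n$ and Theorem 2 with parameter $k/C_0^2$.

For (b), Theorem 1 forces $2\cdot10^5\rho k>D$ and $k\ge(\alpha-1)/108$. Conversely, run UCB-SafeN with $k=\alpha+D/\rho$. It is $C_0^2k$-fast, and $\rho k>D$ gives $\alpha(\rho k)=0$. □

## 5 EXAMPLES

We evaluate the tradeoff on a few graphs, with $\rho$ and $n$ as in Corollary 1.

### 5.1 EQUAL CLIQUE COVERINGS

Let $a\ge2$ divide $K$. Let $G_1$ be the disjoint union of $a$ cliques of equal size, and let $G_2$ be the complete multipartite graph with parts of size $a$. In both graphs, the independence number and the clique covering number equal $a$.

For $G_1$ we have $\alpha(m)=\lfloor a(1-m/K)\rfloor$ when $m\le K$. Hence

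$$\mathrm{Exc}(k,\rho)=\Theta\big(a\sqrt{nL/k}\big)\qquad\text{for }Ca\le k\le K/(2C\rho).$$

When $k$ is of order $a$, this excess is as large as the policy's whole worst-case guarantee.

For $G_2$ we have $D=a-1$, so the excess is zero for all $k\ge Ca$. On this graph a policy can have the full speedup while staying within a factor $1+\eta$ of UCB1 on every instance.

Intermediate values also occur. Adding $b\le a$ isolated vertices to $G_2$ gives $\alpha(m)=b$ for $2a\le m\le K$. In the corresponding range of $k$, each added vertex contributes order $\sqrt{nL/k}$ to the excess.

### 5.2 SOCIAL NETWORKS

Suppose that some arm is adjacent to at most half of the others. This holds in the Facebook subgraph of [3], whose average degree is about 70 among 14,000 users. Then $D\ge(K-1)/2$.

The best guarantee for UCB1 has $k=\Theta(K)$, by Theorem 1 and Proposition 2 on the edgeless graph. Improving it by a factor $s$ means taking $k$ of order $K/s^2$. By Corollary 1(b), this requires $\rho=\Omega(s^2)$. Conversely, $\rho=O(s^2)$ suffices for all $s\ge1$ up to order $\sqrt{K/\alpha}$. Our constants are too large for this to be a numerical prediction at the size of that dataset.

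## 6 CONCLUSION AND FUTURE WORK

On most graphs of interest, a better worst-case guarantee than that of UCB1 must be paid for with a larger regret on some instances. The relevant subgraph is an independent set with many common non-neighbors. Its size determines the loss on every graph, and UCB-SafeN attains the resulting tradeoff. The hard instances have gaps of order $\sqrt{k\ln n/n}$, so they are consistent with the known improvements for a fixed instance as $n\to\infty$.

Three questions remain. If the worst-case guarantee is required only in expectation, our bounds match only up to logarithmic factors, including inside the argument of $\alpha(\cdot)$. UCB-SafeN uses the horizon through $\ln n$, and we have not given an anytime version with tolerance $1+\eta$. Finally, at horizons shorter than those of Theorem 1, a poor but well-connected arm can be worth pulling, and a different graph parameter may govern the tradeoff.
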